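# Policy Teaching in Θ(log |S|) Rounds via Damped Indirect Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

In *policy teaching*, an interested party offers limited incentives to an agent whose reward is unknown, watches how the agent responds, and tries to induce a target policy. Zhang and Parkes bound the number of rounds by a quantity linear in the number of states $|S|$. We show that $O(\log|S|)$ rounds suffice for every fixed number of actions, discount factor and relative slack. The method is a damped form of their elicitation loop. Every offer is admissible, and the final offer makes the target the unique optimal policy. We also prove a matching $\Omega(\log|S|)$ lower bound. When $\gamma|A|<1$, the bounds match in the slack $\epsilon$ as well, giving $\Theta((R_{max}/\epsilon)\log|S|)$ rounds for large state spaces. The upper bound holds under arbitrary linear admissibility constraints, and in that generality we show that its dependence on the remaining parameters cannot be made polynomial.

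## Introduction

A website that rewards contributions, or a teacher who rewards good study habits, seldom knows the preferences of the person being rewarded. It can only make an offer and see what happens. Each trial takes time, so the number of trials is the natural measure of cost.

Zhang and Parkes (2008) formalize this problem for an agent who plans in a Markov Decision Process (MDP). Their method guesses a reward consistent with past behavior and offers an incentive that would work if the guess were right. When the guess is the centroid of the remaining rewards, their main theorem bounds the number of rounds by

$$O\Big(|S|\log\frac{R_{max}}{\epsilon(1-\gamma)}\Big).\tag{1}$$

The argument credits each round with a single cut, although a round reveals a decision at every state. One might hope to make progress at all states together. There are three obstacles. The states share a budget, a wrong guess at one state can hide wrong guesses at the states leading to it, and the target must be induced exactly.

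We overcome these by moving only a short way toward each guessed incentive. For fixed $|A|$ and $\gamma$, the number of rounds becomes

$$O\big((R_{max}/\epsilon)^{p}\log|S|+(R_{max}/\epsilon)^{2p+1}\big),$$

where $p\ge1$ is any number with $\gamma|A|^{1/p}<1$. The bound does not depend on the budget. It improves the dependence of (1) on $|S|$ exponentially, at the price of a polynomial dependence on $R_{max}/\epsilon$. We prove that both the logarithm and a polynomial price are necessary. The constants are large, so the gain is for large state spaces. Alternating our rounds with those of the centroid strategy achieves the smaller of the two bounds up to a factor of two.

### Related work

The closest work is that of Zhang and Parkes (2008), developed further by Zhang, Parkes, and Chen (2009). We keep their model and their guessing step. We know of no earlier bound for this problem that is sublinear in $|S|$.

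Amin and Singh (2016) and Amin, Jiang, and Singh (2017) identify a reward in logarithmically many experiments by parallel binary search, but their experimenter chooses the transition function. Here the transitions are fixed and the incentives are limited. Online inverse linear optimization (Gollapudi et al. 2021; Cai et al. 2026; Gupta et al. 2026) uses similar feedback. Its general regret bounds grow polynomially with the dimension, which here is $|S|$. Bhaskar et al. (2014) and Roth, Ullman, and Wu (2016) induce target responses through tolls and prices. Bei, Chen, and Zhang (2015) solve linear programs from the index of one violated constraint per query.

Several of our tools are familiar. Damped steps go back to Frank and Wolfe (1956) and, in MDPs, to Kakade and Langford (2002). Charging errors to unfamiliar states is standard in exploration (Kearns and Singh 2002). Creating a margin by a small random perturbation is an idea from smoothed analysis (Blum and Dunagan 2002). Our lower bounds reveal one secret per round, in the manner of Nemirovski (1994).

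## The Model

The agent faces an MDP $\{S,A,R,P,\gamma\}$ with finite $S$ and $A$, reward $R:S\to\mathbb R$ and discount factor $\gamma\in(0,1)$. We write $P_{sa}$ for the row vector $P(s,a,\cdot)$ and $P_\pi$ for the transition matrix of a policy $\pi$. Vector inequalities are coordinatewise. The target policy is $\pi_T$, and a pair $(s,a)$ with $a\ne\pi_T(s)$ is a *deviation*.

**Definition 1.** An incentive $\Delta:S\to\mathbb R$ is *admissible* if $\Delta\ge0$ and $\big((I-\gamma P_{\pi_T})^{-1}\Delta\big)(start)\le D_{max}$.

**Assumption 1.** The interested party knows everything except $R$, and knows that $\|R\|_\infty\le R_{max}$.

**Assumption 2.** In each *round* the interested party offers an admissible $\Delta$ and observes a policy that is optimal, from every state, for $R+\Delta$. Ties may be broken arbitrarily.

For a reward vector $r$, define the *advantage*

$$z(r)(s,a)=(P_{sa}-P_{s,\pi_T(s)})(I-\gamma P_{\pi_T})^{-1}r .$$

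It is linear in $r$, vanishes when $a=\pi_T(s)$, and is at most $2\|r\|_\infty/(1-\gamma)$ in absolute value.

**Definition 2.** An incentive $\Delta$ is *$\epsilon$-strict* for $R$ if $z(R+\Delta)\le-\epsilon$ at every deviation. The agent is *$\epsilon$-teachable* if some admissible incentive is $\epsilon$-strict for its reward.

This is the slack condition of Zhang and Parkes. By decreasing $\epsilon$ if necessary, we take $\epsilon\le R_{max}$.

For $c:S\times A\to\mathbb R$, let $U^\pi[c]$ be the value vector of $\pi$ under the payoffs $c$, and let $U[c]=\max_\pi U^\pi[c]$. We regard a function on $S$ as a function on $S\times A$. The values under reward $r$ satisfy $V^\pi-V^{\pi_T}=\gamma U^\pi[z(r)]$, as one sees by applying $I-\gamma P_\pi$ to both sides. Thus

$$W(r)=U[z(r)]$$

measures what the agent gains by leaving the target. Each coordinate of $W(r)$ is nonnegative and convex in $r$. By the Bellman equation,

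$$z(r)(s,a)\le W(r)(s)-\gamma P_{sa}W(r),\quad\text{with equality exactly when $a$ is optimal at $s$.}\tag{2}$$

The rewards for which a given policy is optimal form a polyhedron, described by the inverse reinforcement learning (IRL) constraints of Ng and Russell (2000).

## Damped elicitation

Let $\beta=\max_s\sum_{s'}\max_aP(s,a,s')$, so that $1\le\beta\le|A|$. Fix any $p\ge1$ with $\gamma\beta^{1/p}<1$, and put

$$\Gamma=\frac1{1-\gamma\beta^{1/p}},\qquad \kappa=\frac{1920\,\Gamma^2R_{max}}{(1-\gamma)^2\epsilon},\qquad \tau=\lceil|A|\kappa^p\rceil .$$

Always $\Gamma\ge1/(1-\gamma)$. The choice $p=\max\{1,\,2\ln\beta/\ln(1/\gamma)\}$ gives $\Gamma\le2/(1-\gamma)$. Our main result is the following.

**Theorem 1.** *There is an elicitation strategy that uses at most*

$$4\tau\log_2|S|+\kappa\tau^2$$

*rounds and returns either FAILURE or an admissible incentive that induces $\pi_T$. If the agent is $\epsilon$-teachable, it returns an incentive under which $\pi_T$ is the unique optimal policy.*

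We first drive $W$ close to zero, and then turn this into exact teaching. For the sake of the second step, Algorithm 1 is stated for any polyhedron $X$ of incentives and any polytope $\mathcal R$ that contains the true reward and has $\ell_\infty$ diameter at most $2R_{max}$. Set

$$\sigma=\frac\epsilon2,\qquad L=\frac{4R_{max}}{1-\gamma},\qquad B=\frac L{1-\gamma},\qquad \lambda_0=\frac1{10\Gamma\tau},$$

so that $\kappa=240\Gamma^2B/\sigma$.

Let $K$ be the current set of rewards in $\mathcal R$ that satisfy the IRL constraints of all responses so far. A *guess* is any pair $(\widehat R,y)\in K\times X$ such that $y$ is $\sigma$-strict for $\widehat R$. Finding one is a linear program, and any rule for choosing among guesses may be used. If no guess exists, the algorithm returns FAILURE.

**Algorithm 1** Damped indirect elicitation

**Require:** $\mathcal R$, $X$, accuracy $\eta\in(0,B)$

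1. Find a guess $(\widehat R,y)$, set $x=y$, and offer $x$.
2. For each *phase* $h=0,\dots,\lceil\log_2(B/\eta)\rceil-1$:
   - Set $\eta_h=2^{-h}B$, $N=\lceil4\eta_h/(\sigma\lambda_0)\rceil$ and $\lambda=4\eta_h/(\sigma N)$.
   - Repeat the following *block* $N$ times:
     - Set $x_0=x$, and let $\pi_0$ be the latest response.
     - For $j=1,\dots,\tau$: find a guess $(\widehat R_j,y_j)$, offer $x_j=x_{j-1}+\frac\lambda\tau(y_j-x_0)$, and observe $\pi_j$.
     - Set $x=x_\tau$.
3. Return $x$.

Since $\lambda\le\lambda_0<1/2$ and

$$x_u=\Big(1-\frac{u\lambda}\tau\Big)x_0+\frac\lambda\tau\sum_{j\le u}y_j ,$$

every offer is a convex combination of guessed incentives and lies in $X$. The advantages of two rewards in $\mathcal R$ differ by at most $L$. Hence, for every $R'\in\mathcal R$ and every offer or guessed incentive $x$,

$$z(R'+x)\le L\le B,\qquad 0\le W(R'+x)\le B,\qquad z(R'+x)(s,a)\ge-B\ \text{ if $a$ is optimal at $s$.}\tag{3}$$

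### Convergence

The first lemma says that errors which are rare at each state remain small on average, even though the agent may steer toward them. For a sequence $c=(c_1,\dots,c_n)$ of nonnegative functions on $S\times A$, define

$$\|c\|=\max_s\Big(\frac1n\sum_t\max_ac_t(s,a)^p\Big)^{1/p}.$$

The average of the sequence at any one pair is at most $\|c\|$.

**Lemma 1.** *The sequence $u_t=U[c_t]$ satisfies $\|u\|\le\Gamma\|c\|$.*

*Proof.* We have $u_t(s)\le\max_ac_t(s,a)+\gamma\max_aP_{sa}u_t$. By Jensen's inequality,

$$\frac1n\sum_t\max_a(P_{sa}u_t)^p\le\sum_{s'}\max_aP(s,a,s')\,\frac1n\sum_tu_t(s')^p\le\beta\|u\|^p.$$

Minkowski's inequality now gives $\|u\|\le\|c\|+\gamma\beta^{1/p}\|u\|$. ∎

Call $f:S\to\mathbb R_{\ge0}$ a *drop bound* for a block if

$$W(\widehat R+x_0)-W(\widehat R+x_u)\le f$$

for all $u\le\tau$ and all $\widehat R$ that belong to $K$ when the block starts. Let $C_j$ be the value of $\pi_j$ when deviations pay $1$ and target actions pay $0$.

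**Lemma 2.** *Let $f$ be a drop bound for a block, let $R'$ belong to $K$ when the block ends, and write $W_j=W(R'+x_j)$. There are vectors $e_j\ge0$ such that*

$$W_j\le W_{j-1}+\frac\lambda\tau(e_j-\sigma C_j),\qquad \frac1\tau\sum_{j=1}^\tau e_j\le U[f]+\frac\sigma{24}.$$

*Proof.* Fix $j$, and write $\hat z_u=z(\widehat R_j+x_u)$ and $\widehat W_u=W(\widehat R_j+x_u)$. Define the guessed gaps

$$g(s,a)=\widehat W_0(s)-\gamma P_{sa}\widehat W_0-\hat z_0(s,a).$$

Telescoping gives $-U^{\pi_j}[\hat z_0]=U^{\pi_j}[g]-\widehat W_0\le U^{\pi_j}[g]$. The policy $\pi_j$ is optimal for $R'+x_j$, and $z$ is linear. Therefore

$$W_j-W_{j-1}\le U^{\pi_j}[z(x_j-x_{j-1})]=\frac\lambda\tau U^{\pi_j}\big[z(\widehat R_j+y_j)-\hat z_0\big]\le\frac\lambda\tau\big(U^{\pi_j}[g]-\sigma C_j\big).$$

It remains to bound $g$ on the actions of $\pi_j$. Suppose that a pair is optimal at $x_u$ under some reward in $\mathcal R$, and let $z_0,z_u$ be its advantages at $x_0,x_u$ under that reward. With $t=u\lambda/\tau$, (3) gives $-B\le z_u\le(1-t)z_0+tB$. Hence

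$$z_0\ge z_u-\frac t{1-t}(B-z_u)\ge z_u-4\lambda B.\tag{4}$$

Now let $a=\pi_j(s)$. There are two cases.

*The action is old:* $a=\pi_u(s)$ for some $0\le u<j$. Since $\widehat R_j$ is consistent with $\pi_u$, the action is optimal for $\widehat R_j+x_u$. Convexity and (3) give $\widehat W_u\le\widehat W_0+\lambda B$. By (2) and (4),

$$g(s,a)\le(\widehat W_0-\widehat W_u)(s)+\gamma P_{sa}(\widehat W_u-\widehat W_0)+4\lambda B\le f(s)+5\lambda B.$$

*The action is new.* It is optimal for $R'+x_j$, so (3) and (4) give $z(R'+x_0)(s,a)\ge-3B$. Thus $\hat z_0(s,a)\ge-4B$ and $g(s,a)\le5B$.

Let $\nu_j$ be the indicator of the states whose action is new in round $j$. We have shown that $U^{\pi_j}[g]$ is at most

$$e_j=U[f]+5\lambda B\Gamma+5B\,U[\nu_j].$$

Each state has a new action at most $|A|$ times in a block, so $\|\nu\|\le(|A|/\tau)^{1/p}\le1/\kappa$. Also $\lambda\le1/\kappa$. By Lemma 1, the average of the $e_j$ is at most $U[f]+10B\Gamma/\kappa\le U[f]+\sigma/24$. ∎

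Incentives may be arbitrarily large, so one short step can lower an advantage a great deal. Advantages can only rise slowly, however, which makes such drops rare.

**Lemma 3.** *If a completed phase has $N\ge1/(15\Gamma\lambda_0)$ blocks, then they have drop bounds $f_1,\dots,f_N$ with $\frac1N\sum_bU[f_b]\le\sigma/48$.*

*Proof.* In block $b$, put $z_u=z(R+x_u)$ for the true reward $R$, and define

$$\tilde z_u=\max\{z_u,-2B\},\qquad d_b=\tilde z_0-\tilde z_\tau+3\lambda B.$$

We have $\tilde z_u\in[-2B,B]$ and $z_\tau\le(1-\lambda)\tilde z_0+\lambda B\le\tilde z_0+3\lambda B$. Thus $0\le d_b\le5B$.

We claim that $f_b=U[d_b]$ is a drop bound. At a pair $(s,\pi_0(s))$ we have $z_0\ge-B$, so each step of the block raises the advantage by at most $2\lambda B/\tau$. At such a pair, therefore, $\tilde z_\tau\le\tilde z_u+2\lambda B$ and

$$d_b\ge z_0-\tilde z_u\ge\min\{z_0-z_u,\,B\}.$$

Let $\widehat R$ belong to $K$ at the start of the block, and put $D=W(\widehat R+x_0)-W(\widehat R+x_u)$. The policy $\pi_0$ is optimal for $\widehat R+x_0$, and $z_0-z_u$ does not depend on the reward. So (2) gives

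$$D(s)\le(z_0-z_u)(s,\pi_0(s))+\gamma P_{s,\pi_0(s)}D .$$

Since also $D\le B$, the positive part satisfies $D^+(s)\le d_b(s,\pi_0(s))+\gamma P_{s,\pi_0(s)}D^+$. Hence $D\le U^{\pi_0}[d_b]\le f_b$, as claimed.

The sum of the $d_b$ telescopes. At each pair their average is at most

$$3B(1/N+\lambda)\le50B\Gamma\lambda_0=5B/\tau .$$

Consequently $\|d\|^p\le|A|(5B)^p/\tau\le(5B/\kappa)^p$. Two applications of Lemma 1 bound the average of the $U[f_b]$ by $5B\Gamma^2/\kappa=\sigma/48$. ∎

**Theorem 2.** *Algorithm 1 uses at most $1+\kappa\tau^2/3+\tau\lceil\log_2(B/\eta)\rceil$ rounds. If $X$ contains a $\sigma$-strict incentive for the true reward $R$, it returns $x\in X$ with $W(R+x)\le\eta$.*

*Proof.* The number of blocks is at most $8B/(\sigma\lambda_0)+\lceil\log_2(B/\eta)\rceil$, and $8B/(\sigma\lambda_0)\le\kappa\tau/3$. This bounds the number of rounds. The true reward stays in $K$, so under the hypothesis a guess always exists.

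We show by induction that, at the start of phase $h$, every $R'\in K$ has $W(R'+x)\le\eta_h$. For $h=0$ this is (3). Assume it for $h$, and recall that $N\lambda=4\eta_h/\sigma$.

We first show that the phase has drop bounds with $\frac1N\sum_bU[f_b]\le\sigma/48$. If $\eta_h\ge\sigma/(60\Gamma)$, Lemma 3 applies. Otherwise take the constant $f=\frac54\eta_h$, for which $U[f]\le\sigma/48$. Suppose $f$ is a drop bound for the first $b-1$ blocks. By Lemma 2, every reward in $K$ at the start of block $b$ has

$$W\le\eta_h+(b-1)\lambda\sigma/16\le\tfrac54\eta_h$$

at that point. Since $W\ge0$ always, $f$ is also a drop bound for block $b$.

Now fix a reward $R'$ that is in $K$ at the end of the phase. At each state, the error terms $\frac\lambda\tau e_j$ of Lemma 2 sum over the phase to at most $N\lambda\sigma/16=\eta_h/4$. Hence $W_j\le\frac54\eta_h$ throughout the phase. By (2), all advantages obey the same bound, and so

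$$W_j=U^{\pi_j}[z(R'+x_j)]\le\tfrac54\eta_hC_j .$$

Fix a state $s$. If $W_j(s)\le\eta_h/4$ in some round, then its value at the end of the phase is at most $\eta_h/2$. Otherwise $C_j(s)\ge1/5$ in every round, and the final value is at most

$$\eta_h+\eta_h/4-N\lambda\sigma/5=\tfrac9{20}\eta_h .$$

This completes the induction. ∎

### Exact teaching

A small value of $W$ still allows the agent to deviate. We therefore make $W$ small at two nearby incentives whose advantages are known to differ. Their midpoint then has strictly negative advantages.

*Proof of Theorem 1.* Let $X_0$ be the set of admissible $x$ with $z(x)\le L/2$. Since $|z(R)|\le L/2$, this set contains every admissible incentive that induces $\pi_T$, and $z(R+x)\le L$ on it. If $X_0$ is empty, return FAILURE.

Put $m=|S||A|$, and write $z_i$ for the advantage at a pair $i$. Call $i$ *movable* if there are $u_i,u_i'\in X_0$ with $z_i(u_i-u_i')\ge\epsilon/2$. Such points are found by linear programming. For the other pairs choose any $u_i=u_i'\in X_0$. With $t_i$ independent and uniform on $[-1,1]$, set

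$$c=\frac1{2m}\sum_i(u_i+u_i'),\qquad \xi=\frac1{2m}\sum_it_i(u_i-u_i').$$

Then $c\pm\xi\in X_0$. For a movable pair, $z_i(\xi)$ has slope at least $\epsilon/(4m)$ in $t_i$, so

$$|z_i(\xi)|\ge\epsilon/(8m^2)\tag{5}$$

fails with probability at most $1/(2m)$. Redraw until (5) holds for all movable pairs. This takes at most two draws in expectation and uses no rounds.

Let $\alpha=\epsilon/(4L)\le1/16$ and $\eta=\alpha\epsilon/(16m^2)$. Run Algorithm 1 on two disjoint copies of the MDP, which leaves $\beta$ unchanged, with

$$\mathcal R=\{(R'+\alpha\xi,\;R'-\alpha\xi):\|R'\|_\infty\le R_{max}\},\qquad X=\{(x,x):x\in(1-\alpha)X_0+\alpha c\}.$$

One round of this run is simulated by the two admissible offers $x\pm\alpha\xi$. If the run returns $(x,x)$, offer $x$, and return it if the response is $\pi_T$. In all other cases return FAILURE.

Suppose $\Delta^*$ is admissible and $\epsilon$-strict for $R$. Then $x^*=(1-\alpha)\Delta^*+\alpha c$ satisfies

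$$z(R+x^*\pm\alpha\xi)\le-(1-\alpha)\epsilon+\alpha L\le-\sigma$$

at every deviation. By Theorem 2 and (2), the run returns a point with

$$z_i(R+x)+\alpha|z_i(\xi)|\le\eta\quad\text{for all }i.$$

At a movable deviation, (5) gives $z_i(R+x)\le-\eta$. At any other deviation, $z_i(R+x)<z_i(R+\Delta^*)+\epsilon/2<0$, because $x$ and $\Delta^*$ both lie in $X_0$. So $\pi_T$ is the unique optimal policy for $R+x$.

Finally, $B/\eta\le(8mB/\epsilon)^2\le(|S|\tau)^2$. The number of rounds is therefore at most

$$3+\tfrac23\kappa\tau^2+2\tau\big(2\log_2(|S|\tau)+1\big)\le4\tau\log_2|S|+\kappa\tau^2.\qquad∎$$

## A matching lower bound

In this section and the next, an initial observation with $\Delta=0$ counts as a round, and so does the offer that finally succeeds. Both lower bounds use the following lemma.

**Lemma 4.** *Let the reward be determined by random secrets $\omega_1,\dots,\omega_T$. Suppose that for each $t\le T$ certain offers, depending on the secrets, are designated $t$-blind, and that:*

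1. *A $t$-blind offer does not make $\pi_T$ optimal.*
2. *The response to a $t$-blind offer is a function $\phi_t$ of the offer and $\omega_1,\dots,\omega_t$.*
3. *Given $\omega_1,\dots,\omega_{t-1}$, each fixed admissible offer is $t$-blind with probability at least $1-1/(10T)$.*

*Then every randomized strategy fails in all of its first $T$ rounds with probability at least $9/10$.*

*Proof.* Fix the strategy's coins, and simulate it by answering round $t$ with $\phi_t$. The $t$-th simulated offer depends only on $\omega_1,\dots,\omega_{t-1}$. With probability at least $9/10$, it is $t$-blind for every $t$. On that event the simulation agrees with the real interaction, and every offer fails. ∎

Both constructions use *outcome states*. These include a state $s_+$ with reward $1$ and a state $s_0$ with reward $0$. At each outcome state the target action leads to $s_+$, and all other actions lead to $s_0$. Under total reward $r=R+\Delta$, the value of an outcome state $s$ is thus $r(s)$ plus a constant common to all outcome states. This holds both for $\pi_T$ and for an optimal policy.

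**Theorem 3.** *Let $|A|\ge2$, $\gamma\in(0,1)$, $\epsilon\le R_{max}/4$ and $n\ge(R_{max}/\epsilon)^{10}$. There are an $n$-state environment, a budget, and a distribution over $\epsilon$-teachable agents against which every randomized strategy fails in its first*

$$T=\Big\lfloor\frac{R_{max}}{80\,\epsilon}\ln n\Big\rfloor$$

*rounds with probability at least $9/10$.*

*Proof.* Scale so that $R_{max}=1$, and assume $T\ge1$. We use two actions; any further actions copy the non-target one. Put

$$\rho=1-2\epsilon,\qquad\delta=\epsilon\rho^T/4,\qquad w=\lceil10T^2/\delta\rceil.$$

*The environment.* Take layers $0,\dots,T$, each of $w$ outcome states, called vertices. Vertices have reward $1$ in layer $0$ and reward $0$ elsewhere. For each vertex $u$ and each vertex $v$ in the next layer, add an outcome state $e_{uv}$ and a *test* state of reward $0$. At the test, the target action leads to $v$ or $e_{uv}$ with probability $1/2$ each. The other action leads to $u$ with probability $\rho/2$, and otherwise to $s_0$. The target action is optimal exactly when

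$$\tfrac12\big(r(v)+r(e_{uv})-\rho\,r(u)\big)-(1-\rho/2)\,r(s_0)\ \ge\ 0.\tag{6}$$

The start state has reward $0$. With probability $1/2$ it moves as an outcome state does. Otherwise, whatever the action, it moves to a uniform test with probability $\vartheta$, and to a uniform member of $\{s_0\}\cup\{e_{uv}\}$ with probability $1-\vartheta$.

Under $\pi_T$, all vertices in layers $1,\dots,T$ have the same discounted occupancy $\mu$, which is proportional to $\vartheta$. Set $D_{max}=T\mu$. As $\vartheta\to0$, the occupancies of $s_0$ and the $e_{uv}$ stay bounded below. So for small enough $\vartheta>0$, an admissible incentive puts at most $\delta$ on each of these states. It puts a total of at most $T$ on layers $1,\dots,T$. In particular $r(s_+)>r(s_0)$, and the agent can deviate only at tests.

*The agent.* Fix $v_0$ in layer $0$. The secrets are independent uniform vertices $v_1,\dots,v_T$, one from each later layer. Let $R(e_{uv})=3\delta$ if $(u,v)=(v_{j-1},v_j)$ for some $j$, and $R(e_{uv})=1$ otherwise. Paying $1$ at each of $v_1,\dots,v_T$ is admissible. It makes the left side of (6) at least $(1-\rho)/2=\epsilon$ at every test, and the other states have slack at least $1/2$. So the agent is $\epsilon$-teachable.

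Call an offer $t$-blind if $r(v_j)\le\delta$ for all $j\ge t$. We check the conditions of Lemma 4.

1. If $\pi_T$ is optimal, then (6) gives $r(v_j)\ge\rho\,r(v_{j-1})-4\delta$. As $r(v_0)\ge1$, we get $r(v_T)\ge\rho^T-2\delta/\epsilon=\rho^T/2>\delta$.
2. If $r(u)\le\delta$, the left side of (6) is at least $\delta/2$ for either value of $R(e_{uv})$. Hence the response to a $t$-blind offer is unchanged if only the first $t$ edges of the path keep their low reward.
3. At most $T/\delta$ vertices in layers $1,\dots,T$ receive more than $\delta$. They include one of $v_t,\dots,v_T$ with probability at most $T/(\delta w)\le1/(10T)$.

It remains to count states. Since $w\le80T^2e^{4\epsilon T}/\epsilon$ and $\epsilon^{-1}\le n^{0.1}$, their number is at most

$$7Tw^2\le44800\Big(\frac{\ln n}{80}\Big)^5n^{0.8}\le n,$$

where the last step uses $(\ln n)^5\le(25/e)^5n^{0.2}$. Unused outcome states bring the total to $n$. ∎

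Theorems 1 and 3 together give the following, where the second statement takes $p=1$.

**Corollary 1.** *Fix $|A|\ge2$ and $\gamma$. For each fixed ratio $R_{max}/\epsilon\ge4$, the optimal worst-case number of rounds is $\Theta(\log|S|)$. If $\gamma|A|<1$, it is $\Theta((R_{max}/\epsilon)\log|S|)$, uniformly over $R_{max}/\epsilon\ge4$ and $\log_2|S|\ge2(R_{max}/\epsilon)^2$.*

Taking $n$ near $(R_{max}/\epsilon)^{10}$ in Theorem 3 also shows that no bound can be polylogarithmic in both $|S|$ and $R_{max}/\epsilon$.

## Generalizing to other admissibility constraints

The proof of Theorem 1 uses only that the admissible incentives form a known polyhedron. It therefore covers per-state caps, separate budgets, and states that cannot be rewarded. When $\gamma$ is close to $1$, however, the exponent $p$ can be of order $\ln|A|/(1-\gamma)$. We now show that, in this generality, some superpolynomial factor is unavoidable.

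**Theorem 4.** *For every integer $J\ge5$ there are an environment, a polytope of admissible incentives, and a distribution over $\epsilon$-teachable agents with*

$$|A|\le16J+1,\qquad \frac1{1-\gamma}=20J^2,\qquad \frac{R_{max}}\epsilon=1200J^4,\qquad \log|S|=O(J^2\log J),$$

*against which every randomized strategy fails in its first $2^J-1$ rounds with probability at least $9/10$.*

*Proof.* Choose a prime $q\in[8J,16J]$. The actions are the target action and the elements of $\mathbb F_q$. Put $\theta=1-\gamma=1/(20J^2)$, $\bar\gamma=\gamma^2$ and $\delta=3^{-J}/10$. Define $c_0=1$ and

$$a_j=\bar\gamma^{J+1}c_{j-1},\qquad c_j=\bar\gamma\big(a_j-1/q-(J+1)\theta\big).$$

Each step lowers $c_j$ by at most $(3J+5)\theta+1/q<1/(2J)$, so $c_j\in[1/2,1]$ for $j\le J$. We first build a decision process with discount $\bar\gamma$ and payoffs on actions, and then realize it with state rewards.

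*Gadgets.* A gadget of level $0$ is a single entry node. A gadget $G$ of level $j\ge1$ has:

- a *guard*, and a *candidate* $G_\ell$ for each $\ell\in\mathbb F_q^J$, all of which are gadgets of level $j-1$;
- a *selector*, which is a $q$-ary tree of depth $J$ whose edges are deviations and whose leaves are the entries of the candidates;
- a *lock* for each $i\in\mathbb F_q^J$, where the target action leads to the guard's entry and each deviation leads to the selector's root;
- an entry node, whose target action leads to a uniform lock.

The process is one gadget of level $J$ together with an absorbing sink. All transitions not yet specified lead to the sink.

*Payoffs.* The interested party chooses a *weight* $x_G\ge0$ for each gadget. The top gadget has weight $1$, a guard has the weight of its parent, and $\sum_\ell x_{G_\ell}\le x_G$.

Target actions pay $0$. In a gadget $G$ of level $j$, each selector edge has base payoff $-\theta x_G$, and action $k\in\mathbb F_q$ at lock $i$ has base payoff

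$$a_j\Big(x_G-\sum_{\ell:\langle i,\ell\rangle=k}x_{G_\ell}\Big)-\theta x_G-2\cdot3^{j-1}\delta .$$

Other deviations have base payoff $0$. All base payoffs lie in $[-1,1]$. An *open* deviation pays its base payoff, and a *closed* one pays $2$ less.

*Secrets.* The top gadget is *active*. Each active gadget $G$ of positive level has an independent uniform secret $\omega\in\mathbb F_q^J$, and its guard and its candidate $G_\omega$ are active. Its selector edges are open, and so is action $\langle i,\omega\rangle$ at each of its locks $i$. All other deviations are closed.

*Realization.* Nodes have no reward and receive no incentive. An action follows the transition above with probability $\gamma$, and otherwise moves to an outcome state. That state is $s_0$ for a target action and a private state $e_{sa}$ for a deviation. Let $R(e_{sa})$ be $-1$ if the deviation is open and $-3$ if it is closed. An incentive is admissible if, for some choice of weights, it equals the base payoff plus $1$ at each $e_{sa}$ and vanishes elsewhere.

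The agent then maximizes the $\bar\gamma$-discounted sum of payoffs. It breaks ties by a fixed order, with the target action first. Under $\pi_T$ all nodes have equal value, so each advantage at a node is $\theta$ times the payoff. Giving weight $1$ to active gadgets and $0$ to the rest makes every deviation at a node pay at most $-\theta$. The agent is thus $\epsilon$-teachable with $\epsilon=\theta^2$ and $R_{max}=3$.

*A value bound.* Let $F(G)\ge0$ be the optimal discounted payoff from the entry of $G$. The *terminal weight* of an active gadget is the weight of the level-$0$ gadget reached from it by following active candidates. We claim that if $G$ is active, has level $j$, and has terminal weight at most $\delta$, then

$$F(G)\ge c_jx_G-3^j\delta.\tag{7}$$

This is immediate for $j=0$. For $j\ge1$, move to a lock, take its open action, and follow the selector to $G_\omega$. Each $\ell\ne\omega$ satisfies $\langle i,\ell\rangle=\langle i,\omega\rangle$ at a $1/q$ fraction of the locks. Writing $x'=x_{G_\omega}$, induction gives

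$$F(G)\ge\bar\gamma\Big[a_j\big(x_G-x'-\tfrac{x_G}q\big)-(J+1)\theta x_G-2\cdot3^{j-1}\delta+\bar\gamma^{J+1}\big(c_{j-1}x'-3^{j-1}\delta\big)\Big].$$

The terms in $x'$ cancel, and (7) follows.

*Blind offers.* The active gadgets of positive level form a binary tree, with guards on the left and candidates on the right. Number them $G^1,\dots,G^T$ by in-order traversal, where $T=2^J-1$. Let $\omega_u$ be the secret of $G^u$, and let $x^u$ be the weight of its active candidate. The traversal has three properties:

- The location of $G^u$ is determined by $\omega_1,\dots,\omega_{u-1}$.
- The top gadget has terminal weight $x^T$.
- For $u\ge2$, the guard of $G^u$ has terminal weight $x^{u-1}$. If $G^u$ has level $1$, this is because it is reached from the active candidate of $G^{u-1}$ by following guards.

Call an offer $t$-blind if $x^u\le\delta$ for all $u\ge t$. We check the conditions of Lemma 4.

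1. By (7), the top gadget has $F\ge1/2-1/10>0$, so $\pi_T$ is not optimal.

2. Let $G=G^u$ have level $j$, with $u>t$. Each of its candidates is inactive or has weight at most $\delta$, and so contains no positive payoff. The selector of $G$ therefore has value $0$, and the target action is optimal throughout it. A deviation at a lock is worth at most $a_jx_G-2\cdot3^{j-1}\delta$. By (7) for the guard, the target action is worth at least $\bar\gamma(c_{j-1}x_G-3^{j-1}\delta)$, which is larger. So closing the locks and selectors of all $G^u$ with $u>t$ changes neither the values nor the response. The resulting reward depends only on $\omega_1,\dots,\omega_t$.

3. At most $1/\delta$ candidates of a gadget have weight above $\delta$. Given the earlier secrets, $x^u>\delta$ thus has probability at most $1/(\delta q^J)$. A union bound gives $T/(\delta q^J)\le1/(10T)$, since $q^J\ge100\cdot12^J$.

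Each level multiplies the number of nodes by $O(q^J)$, so $\log|S|=O(J^2\log J)$. ∎

## Conclusions

Damping the elicitation loop lets an interested party make progress at all states at once. With the other parameters fixed, this lowers the number of rounds from linear to logarithmic in the number of states, and no strategy does better.

Three questions remain open:

- What is the best exponent of $R_{max}/\epsilon$ when $\gamma\beta\ge1$?
- Can the additive term in Theorem 1 be reduced?
- Does Theorem 4 hold under the single budget of Definition 1?
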